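\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\calA}{\mathcal A}
\newcommand{\calE}{\mathcal E}
\newcommand{\calK}{\mathcal K}
\newcommand{\calU}{\mathcal U}
\newcommand{\ctx}{c_{\mathrm{ctx}}}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}

\title{Sharp Forecast Error of Pooled Neural Operators\\ for 2D Navier--Stokes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many neural operators let distant sensors interact only through finitely many pooled sums, such as SetConv grid values, latent attention tokens, or retained Fourier modes. We determine the smallest worst-case forecast error of such models for the periodic 2D Navier--Stokes equations with smooth steady forcing, noiseless sensors, and initial velocities in a ball of $H^s$, for integer $s\ge2$. With $N$ quasi-uniform sensors and $W$ pooled numbers in total, the $L^2$ error at a fixed positive time has exact order $N^{-s/2}+W^{-(s+1)}$. The lower bound allows any depth and any continuous pointwise features. On uniform sensor grids, the Gaussian SetConv encoder of the Latent Twin Operator attains it with a suitable bandwidth and decoder. For $s\ge3$, quasi-uniform layouts are suboptimal: the best layout improves the first term to exactly $N^{-(s+1)/2}$. If the attractor lies in the interior of the ball and its global Lyapunov exponent $\Lambda$ is positive, the prediction horizon at a small fixed tolerance is asymptotic to $\Lambda^{-1}\log(1/\delta)$, where $\delta$ is the corresponding rate. Finally, features that see a neighborhood of radius $c_0W^{-1/2}$, with $c_0$ small, leave the lower bounds intact. On uniform grids with $N\ge W$, any radius $W^{-\beta}$ with $\beta<1/2$ makes the second term smaller than every power of $1/W$.
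\end{abstract}

\section{Introduction}
\label{sec:intro}

A PDE surrogate that accepts any number of sensors has to compress them somewhere. Many resolution-flexible architectures do so by pooling: every sensor contributes a feature vector, the contributions are summed, and all nonlocal computation starts from the sums. A user must then choose the number $N$ of sensors, their placement, and the number $W$ of pooled values. We ask what forecast accuracy these choices can buy, and for how long.

The Latent Twin Operator (LTO) of \citet{verma2026lto} pools with a Gaussian set convolution (SetConv; \citealp{gordon2020}) and advances the result with a latent evolution map \citep{chung2025}. Its authors prove that the kernel reconstruction of a $C^2$ state from well-spread sensors converges at rate $N^{-2/(3D)}$ in dimension $D$. This is an upper bound for reconstructing the initial state. They point out that no rate is available for attention-based encoders, find that learned attention beats the fixed kernel on Darcy flow, and name learned reconstruction and sensor design as open directions. Behind these observations is one question: can a better encoder, or a better layout, change the \emph{rate} of the forecast error?

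We answer it for the periodic 2D Navier--Stokes equations. The answer covers a class of \emph{pooled operators} (Definition~\ref{def:pooled}) that includes the LTO, the Latent Neural Operator (LNO; \citealp{wang2024}), Transolver \citep{wu2024}, DeepONet \citep{lu2021}, and the Fourier Neural Operator (FNO; \citealp{li2021}). All errors are worst-case over a ball of $H^s$, with integer $s\ge2$, smooth steady forcing, and noiseless readings. We count sensors and pooled numbers, not network parameters.

The usual lower-bound arguments do not reach this class. Counting latent dimensions fails, because an unrestricted encoder can store the low Fourier modes of the solution at time one, with error below every power of the latent dimension. Hiding a perturbation from linear measurements is not enough either, because nonlinear features can detect oscillations much finer than the latent grid. We use a different weakness of pooling. Two nearby eddies with disjoint supports interact under viscous flow, while a sum of pointwise features registers each one separately. A topological argument shows that repeated pooling cannot recover all of these interactions.

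Our results are as follows.
\begin{itemize}
\item \textbf{Sharp rate.} With quasi-uniform sensors and continuous pointwise features, the optimal error over a fixed time window $[1,T]$ has order $N^{-s/2}+W^{-(s+1)}$ (Theorem~\ref{thm:rate}). On uniform grids, one SetConv encoder and one decoder attain this order at every resolution at least as fine as the latent grid (Theorem~\ref{thm:setconv}). Learned attention and depth cannot improve it.
\item \textbf{Optimal layout.} No layout does better than $N^{-(s+1)/2}$. For $s\ge3$, a layout concentrated on a hierarchy of lines attains this rate (Theorem~\ref{thm:rate}).
\item \textbf{Sharp horizon.} If the attractor lies in the interior of the ball and has a positive global Lyapunov exponent, we find the prediction horizon at small tolerance, including its leading constant (Theorem~\ref{thm:horizon}).
\item \textbf{A threshold for local features.} The term $W^{-(s+1)}$ survives local processing at radius $c_0W^{-1/2}$, with $c_0$ small. On uniform grids with $N\ge W$, it drops below every power at radius $W^{-\beta}$ for any $\beta<1/2$ (Theorem~\ref{thm:radius}).
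\end{itemize}

Section~\ref{sec:theory} defines the model class and states the results. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:discussion} discusses their scope. The proofs are in Appendix~\ref{app:proofs}.

\section{Pooled Operators and Their Forecast Error}
\label{sec:theory}

Let $\Omega=(\R/2\pi\Z)^2$. Let $\calU$ be the space of mean-zero, divergence-free fields in $L^2(\Omega;\R^2)$, and let $\PP$ be the orthogonal projection onto it. Write $\|u\|_k=\|(-\Delta)^{k/2}u\|_{L^2}$ for mean-zero $u$, and $\|\cdot\|$ for the $L^2$ norm. We denote by $\Phi_t$ the solution operator of
\begin{equation}\label{eq:ns}
\partial_tu=\nu\Delta u-\PP\nabla\!\cdot(u\otimes u)+f .
\end{equation}

\begin{assum}[Regularity]\label{assum:reg}
The viscosity $\nu$ is positive, and $f\in\calU$ is smooth and independent of time. The admissible initial states are $\calK=\{u\in\calU:\|u\|_s\le R\}$, with an integer $s\ge2$ and any $R>0$.
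\end{assum}

\begin{defn}[Pooled operator]\label{def:pooled}
Fix sensors $\ctx=\{c_1,\dots,c_N\}\subset\Omega$ and $r\ge0$. Let $u[j]$ list the readings $u(c_i)$ at the sensors within distance $r$ of $c_j$. A \emph{pooled operator} of width $W$ and radius $r$ computes $z=(z_1,\dots,z_W)$ and a forecast by
\begin{equation}\label{eq:pooled}
z_i=\sum_{j=1}^N\phi_{ij}\bigl(u[j],z_1,\dots,z_{i-1}\bigr),
\qquad
\Psi_t(u)=\sum_{j=1}^N d_j\bigl(t,u[j],z\bigr).
\end{equation}
The features $\phi_{ij}$ are continuous and real-valued. The maps $d_j$ take values in $L^2(\Omega;\R^2)$ and are otherwise arbitrary. The features are \emph{pointwise} if $r=0$.
\end{defn}

\paragraph{Architectures covered.}
Each feature may depend on all earlier sums, so the definition allows any depth, and it places no limit on computation at a single sensor. The following models have radius zero.
\begin{itemize}
\item For an LTO with a $G\times G$ SetConv grid, $W=2G^2$. The density channel depends only on the layout. The convolutional encoder, latent evolution, and decoder are absorbed into $d_1$. For DeepONet, $W=2N$.
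\item For attention with latent tokens, as in LNO and Transolver, the pooled numbers are the numerators and denominators that form the tokens, counted over all layers that read the sensors.
\item For an FNO, they are the retained real Fourier coefficients, counted over all channels and layers. By induction, each hidden state at $c_j$ is a function of $u(c_j)$ and earlier sums. The output may be interpolated by any linear rule.
\end{itemize}
Softmax normalization is allowed: features need only be continuous on the compact set of arguments that occur for $u\in\calK$, since they then extend continuously. Full self-attention among all sensors is not covered.

\paragraph{Sharp discretization error.}
The best achievable error is
\[
\calE_r(\ctx,W,T):=\inf_\Psi\ \sup_{u\in\calK}\ \sup_{1\le t\le T}\|\Psi_t(u)-\Phi_tu\|,
\]
where $\Psi$ ranges over pooled operators of width $W$ and radius $r$. By rescaling time, the lower limit $1$ can be replaced by any positive time.

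Fix an integer $\mu\ge5$. We call $N$ sensors \emph{quasi-uniform} if every point of $\Omega$ is within $\mu N^{-1/2}$ of a sensor and every disc of radius $N^{-1/2}$ contains at most $\mu$ sensors. This includes uniform grids. For suitable $\mu$, it also includes the equal-volume layouts with fill distance $O(N^{-1/2})$ used by \citet{verma2026lto}. Constants below may depend on $\nu,f,s,R,\mu$, and on $T$ when $T$ is fixed. They never depend on $N$, $W$, or the layout.

\begin{thm}[Sharp forecast error]\label{thm:rate}
Under Assumption~\ref{assum:reg}, fix $T\ge1$ and let $N,W\ge1$.
\begin{enumerate}
\item[(a)] Every quasi-uniform set of $N$ sensors satisfies
\[
c\bigl(N^{-s/2}+W^{-(s+1)}\bigr)\le\calE_0(\ctx,W,T)\le C\bigl(N^{-s/2}+W^{-(s+1)}\bigr).
\]
\item[(b)] Every set of at most $N$ sensors satisfies
\[
\calE_0(\ctx,W,T)\ge c\bigl(N^{-(s+1)/2}+W^{-(s+1)}\bigr).
\]
If $s\ge3$, there is a set of at most $N$ sensors for which the reverse inequality holds with a constant $C$.
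\end{enumerate}
\end{thm}

Thus $N$ quasi-uniform sensors need a pooled width of order $N^{s/(2s+2)}$ to reach their best rate, and gain no further order from a larger one. The improvement in (b) comes from incompressibility. Sensors along a line measure the flux across it, and hence differences of the stream function. The optimal layout samples a few long lines very densely and many more lines less densely.

On uniform grids, the encoder of the LTO is already optimal. Its signal channel is
\[
\hat u_{\ctx}(x)=\frac{\sum_ju(c_j)\kappa_\ell(x,c_j)}{\sum_j\kappa_\ell(x,c_j)},
\qquad
\kappa_\ell(x,y)=e^{-d_\Omega(x,y)^2/(2\ell^2)} .
\]

\begin{thm}[Optimality of SetConv]\label{thm:setconv}
Under Assumption~\ref{assum:reg}, fix $T\ge1$. Let $G\ge2$, $W=2G^2$, and $\ell^2=8(s+1)G^{-2}\log G$. There is a continuous map from the values of $\hat u_{\ctx}$ on the $G\times G$ grid to forecasts on $[1,T]$ with the following property. For every uniform grid of $N=n^2$ sensors with $n\ge G$, its error on $\calK$ is at most $C(N^{-s/2}+W^{-(s+1)})$. The map does not depend on $N$.
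\end{thm}

\paragraph{Prediction horizon.}
Let $\calA$ be the global attractor of \eqref{eq:ns}, and let
\[
\Lambda:=\lim_{t\to\infty}\frac1t\log\max_{u\in\calA}\|D\Phi_t(u)\|_{\calU\to\calU}
\]
be its global Lyapunov exponent. It is positive, for instance, whenever \eqref{eq:ns} has a linearly unstable steady state. Define the horizon $T^*:=\sup\{T\ge1:\calE_0(\ctx,W,T)\le\epsilon\}$.

\begin{thm}[Sharp horizon]\label{thm:horizon}
Under Assumption~\ref{assum:reg}, suppose that $\Lambda>0$ and $\sup_{u\in\calA}\|u\|_s<R$. There is $\epsilon_0>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0)$, quasi-uniform layouts satisfy
\[
T^*=\frac{1+o(1)}{\Lambda}\,\min\Bigl\{\frac s2\log N,\ (s+1)\log W\Bigr\}
\qquad\text{as }\min\{N,W\}\to\infty .
\]
If $s\ge3$, the supremum of $T^*$ over all sets of at most $N$ sensors obeys the same formula with $s/2$ replaced by $(s+1)/2$.
\end{thm}

Under these hypotheses, both budgets must grow exponentially with the horizon. This applies equally to direct latent evolution and to recursive rollout within the latent space.

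\paragraph{Local features before pooling.}
The $W$ pooled numbers can resolve a length scale of about $W^{-1/2}$. This scale also determines when local processing starts to help.

\begin{thm}[Critical radius]\label{thm:radius}
Under Assumption~\ref{assum:reg}, fix $T\ge1$.
\begin{enumerate}
\item[(a)] There is $c_0>0$ such that both lower bounds of Theorem~\ref{thm:rate} hold for $\calE_r$ whenever $r\le c_0W^{-1/2}$.
\item[(b)] Let $0<\beta<1/2$ and $p>0$. On a uniform grid of $N\ge W$ sensors, the radius $r=W^{-\beta}$ gives
\[
\calE_r(\ctx,W,T)\le C_{\beta,p}\bigl(N^{-s/2}+W^{-p}\bigr).
\]
\end{enumerate}
\end{thm}

\paragraph{Origin of the exponents.}
An admissible perturbation at length scale $h$ has amplitude $h^s$ and survives for a time $h^2$. Its quadratic stress changes the large scales by $h^{2s+2}$, which equals $W^{-(s+1)}$ when $h=W^{-1/2}$. Three lemmas make this precise. The first shows that the effect is no larger.

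\begin{lem}[Weak dependence on small scales]\label{lem:weak}
For $u\in\calK$ and $w\in\calU$, we have $\|D\Phi_1(u)w\|\le C\|w\|_{-s-2}$. Consequently, $\|\Phi_tu-\Phi_tv\|\le C_T\|u-v\|_{-s-2}$ for $u,v\in\calK$ and $1\le t\le T$.
\end{lem}

The second identifies the quadratic effect. The adjoint of the linearized equation along $\Phi_t\bar u$ is
\begin{equation}\label{eq:adjoint}
-\partial_t\varphi=\nu\Delta\varphi+2\,\PP\bigl(\Sigma\,\Phi_t\bar u\bigr),
\qquad
\Sigma:=\tfrac12\bigl(\nabla\varphi+\nabla\varphi^{\top}\bigr).
\end{equation}
Write $\Sigma_0$ for $\Sigma$ at time zero, and define the symmetric bilinear form
\begin{equation}\label{eq:Q}
Q(w,w'):=\int_0^\infty\!\!\int_\Omega e^{\nu t\Delta}w\cdot\Sigma_0\,e^{\nu t\Delta}w'\dd x\dd t .
\end{equation}

\begin{lem}[Second-order expansion]\label{lem:expand}
Let $\bar u,\bar u+w\in\calK$, and let $\varphi(t)\in\calU$ solve \eqref{eq:adjoint} with $\|\varphi\|_{C^1([0,1];C^{s+1})}\le B$. Then, with constants that also depend on $B$, we have $|Q(w,w')|\le C\|w\|_{-1}\|w'\|_{-1}$ and
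\[
\bigl\langle\Phi_1(\bar u+w)-\Phi_1\bar u,\varphi(1)\bigr\rangle
=\langle w,\varphi(0)\rangle+Q(w,w)+O\bigl(\|w\|_{-1}\|w\|_{-2}\bigr).
\]
\end{lem}

The form $Q$ couples fields with disjoint supports. The third lemma, which does not involve the PDE, shows that pooling misses some of these couplings.

\begin{lem}[Indistinguishable rectangles]\label{lem:rect}
Let $\Psi$ be a pooled operator of width $W$ and radius $r$, and let $\bar u$ be a continuous field. Let $a,b$ be linear maps from a Euclidean space $V$ with $\dim V>2W$ to continuous fields. Suppose that all $a(\theta)$ are supported in $\Omega_a$ and all $b(\theta)$ in $\Omega_b$, where $\operatorname{dist}(\Omega_a,\Omega_b)>2r$. Then some unit vector $\theta\in V$ satisfies
\[
\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,\Psi_t\bigl(\bar u+\sigma a(\theta)+\sigma'b(\theta)\bigr)=0
\qquad\text{for all }t .
\]
\end{lem}

\section{Related Work}
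\label{sec:related}

Most approximation theory for these architectures gives upper bounds. \citet{kovachki2021} obtain rates for FNOs on Navier--Stokes by emulating a spectral scheme. \citet{lanthaler2023nonlocal} show that a single spatial average gives universality when the number of channels may grow. Theorem~\ref{thm:rate} quantifies how much averaging this equation requires. \citet{calvello2024} prove universality for attention in the continuum, and \citet{wen2026} analyze the continuum Transolver without deriving mesh rates. \citet{lanthaler2024disc} bound the difference between an FNO and its discretization, and \citet{subedi2026} study when a learned operator transfers across resolutions. The closest work is \citet{verma2026lto}, whose encoder and questions we take up. Their rate measures reconstruction of the initial state, whereas ours measures the forecast and is two-sided.

Known lower bounds address other restrictions. \citet{lanthaler2022} bound the error caused by DeepONet's linear reconstruction. \citet{lanthaler2023param} construct hard operators within smoothness classes. \citet{wagstaff2022}, \citet{syed2026}, and \citet{young2026} study the capacity of pooled set representations. We know of no earlier matching upper and lower bounds for Navier--Stokes that allow nonlinear features and arbitrarily many rounds of pooling.

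Several ingredients have clear precedents. Lemma~\ref{lem:rect} joins the rectangle method of communication complexity \citep{yao1979} to the Borsuk--Ulam argument for nonlinear widths \citep{devore1989}. \citet{abelson1980} bounded smooth real-valued communication by the rank of a mixed Hessian, and \citet{sanford2023} applied communication bounds to attention. Our lemma needs only continuity. Functions that vanish at the sensors are the classical tool for sampling lower bounds \citep{novak1988}. The gain from negative norms is related to superconvergence of Galerkin methods \citep{garcia1998}. The upscale spread of unresolved error was studied by \citet{lorenz1969}. Our horizon proof uses a Pliss-type choice of times \citep{pliss1972} and a standard instability bootstrap; compare \citet{friedlander2006}. The construction for Theorem~\ref{thm:radius}(b) is an Ewald-type splitting into near and far fields. \citet{liu2024} add local kernels to neural operators and report empirical gains.

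\section{Discussion and Limitations}
\label{sec:discussion}

The results separate three design decisions for this equation. Replacing a fixed kernel by learned pointwise attention cannot improve the optimal exponents. Moving the sensors can, when $s\ge3$. Letting sensors interact locally before pooling can remove the algebraic barrier in $W$. The convolutions of the LTO act after pooling, so they do not have this effect.

The bounds concern deterministic models, exact readings, and the worst state in a Sobolev ball. They do not address random features, average errors over a data distribution, or noise. Noise may matter especially for the layout in Theorem~\ref{thm:rate}(b), which relies on accurate line integrals. Learned attention may still give much better constants, so there is no conflict with the Darcy experiment of \citet{verma2026lto}, which also concerns a different equation.

The upper bounds use the exact flow in the decoder. They show what the pooled numbers determine, and do not bound network size or training cost. On irregular layouts we use linear features adapted to the sensors; we prove optimality of the plain SetConv only on uniform grids. We report no experiments.

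\section{Conclusion and Future Work}

For periodic 2D Navier--Stokes flow with $H^s$ initial data, we found the worst-case forecast error of pooled operators in terms of the sensor count and the pooled width. Under an instability hypothesis, we also found their prediction horizon. The best layout for $s=2$ remains open, as does the behavior at radii only slightly above $W^{-1/2}$. Lemma~\ref{lem:rect} holds for any target operator, so it may also give sharp bounds for elliptic and three-dimensional problems.

\appendix
\section{Deferred Proofs}
\label{app:proofs}

We use the following standard facts about \eqref{eq:ns} \citep{constantin1988,temam1995,temam1997,bardos1973}.
\begin{enumerate}
\item[(F1)] Trajectories from $\calK$ stay bounded in $H^s$, and $\int_0^1\|\Phi_tu\|_{s+1}^2\dd t\le C$ for $u\in\calK$.
\item[(F2)] On bounded subsets of $\calU$ and bounded time intervals, $\Phi_t$ is Lipschitz and
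\[
\|\Phi_t(u+w)-\Phi_tu-D\Phi_t(u)w\|\le C\|w\|^2 .
\]
The derivative is continuous in $u$, compact for $t>0$, and injective along smooth solutions.
\item[(F3)] The attractor $\calA$ is compact, invariant, and bounded in every $H^k$. It attracts bounded sets.
\item[(F4)] For $u\in\calK$, $0<t\le1$, and integers $j\ge0$, we have $\|\Phi_tu\|_j\le C_jt^{-j/2}$ and $\|\partial_t^j\Phi_tu\|_1\le C_jt^{-j}$.
\end{enumerate}

\subsection{The Three Lemmas}

\paragraph{Proof of Lemma~\ref{lem:weak} (Weak dependence on small scales).}
Let $\varphi$ solve \eqref{eq:adjoint} along $\Phi_tu$, so that $\varphi(0)=D\Phi_1(u)^*\varphi(1)$. For integers $0\le k\le s+2$, multiplication by an $H^{s+1}$ function is bounded on $H^{k-1}$. Testing \eqref{eq:adjoint} with $(-\Delta)^k\varphi$ therefore gives
\begin{equation}\label{eq:energy}
-\frac{\mathrm d}{\mathrm dt}\|\varphi\|_k^2+\nu\|\varphi\|_{k+1}^2\le C\|\Phi_tu\|_{s+1}^2\|\varphi\|_k^2 .
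\end{equation}
By (F1) and Gr\"onwall's inequality, a bound on $\|\varphi(t_k)\|_k$ controls both $\sup_{t\le t_k}\|\varphi\|_k$ and $\int_0^{t_k}\|\varphi\|_{k+1}^2$. It thus controls $\|\varphi(t_{k+1})\|_{k+1}$ for some $t_{k+1}\in[t_k/2,t_k]$. Starting from $t_0=1$, we obtain $\|\varphi(0)\|_{s+2}\le C\|\varphi(1)\|$. The first claim follows by duality. For the second, integrate along the segment from $u$ to $v$, which lies in $\calK$, and use (F2). \qed

\paragraph{Proof of Lemma~\ref{lem:expand} (Second-order expansion).}
Put $y=\Phi_t(\bar u+w)-\Phi_t\bar u$ and $v=e^{\nu t\Delta}w$. Plancherel's identity gives
\begin{equation}\label{eq:heat}
\int_0^\infty\|v\|^2\dd t\le C\|w\|_{-1}^2,
\qquad
\int_0^\infty\bigl(\|v\|_{-1}^2+t\|v\|^2\bigr)\dd t\le C\|w\|_{-2}^2 .
\end{equation}
The first estimate proves the bound on $Q$. By \eqref{eq:ns} and \eqref{eq:adjoint},
\begin{equation}\label{eq:identity}
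\langle y(1),\varphi(1)\rangle=\langle w,\varphi(0)\rangle+\int_0^1\!\!\int_\Omega y\cdot\Sigma\,y\dd x\dd t .
\end{equation}
Let $m$ be the average of the two solutions. The difference $e=y-v$ starts at zero and solves
\[
\partial_te=\nu\Delta e-\PP\nabla\!\cdot(m\otimes y+y\otimes m).
\]
By (F1), $m$ is bounded in $H^2$, so multiplication by $m$ is bounded on $H^{-1}$. Testing with $(-\Delta)^{-1}e$ yields
\[
\frac{\mathrm d}{\mathrm dt}\|e\|_{-1}^2+\nu\|e\|^2\le C\bigl(\|e\|_{-1}^2+\|v\|_{-1}^2\bigr).
\]
Hence $\int_0^1\|e\|^2\le C\|w\|_{-2}^2$. Replacing $y$ by $v$ in the last term of \eqref{eq:identity} therefore costs $O(\|w\|_{-1}\|w\|_{-2})$. Replacing $\Sigma$ by $\Sigma_0$ and extending the integral to infinity costs at most $C\int_0^\infty t\|v\|^2\le C\|w\|_{-2}^2$. \qed

\paragraph{Proof of Lemma~\ref{lem:rect} (Indistinguishable rectangles).}
No list $u[j]$ contains sensors from both $\Omega_a$ and $\Omega_b$. Split the indices $j$ into those whose list meets $\Omega_a$ and the rest. On the input $\bar u+a(\theta)+b(\theta')$, the recursion \eqref{eq:pooled} takes the form
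\[
z_i=A_i(\theta,z_{<i})+B_i(\theta',z_{<i})
\]
with continuous $A_i$ and $B_i$. Define an averaged sequence recursively by
\[
\bar z_i(\theta)=\frac12\sum_{\sigma=\pm1}\Bigl[A_i\bigl(\sigma\theta,\bar z_{<i}(\theta)\bigr)+B_i\bigl(\sigma\theta,\bar z_{<i}(\theta)\bigr)\Bigr].
\]
By induction, $\bar z$ is continuous and even in $\theta$. The $2W$ functions
\[
A_i\bigl(\theta,\bar z_{<i}(\theta)\bigr)-A_i\bigl(-\theta,\bar z_{<i}(\theta)\bigr),
\qquad
B_i\bigl(\theta,\bar z_{<i}(\theta)\bigr)-B_i\bigl(-\theta,\bar z_{<i}(\theta)\bigr)
\]
are therefore continuous and odd. Since $\dim V>2W$, the Borsuk--Ulam theorem gives a common zero $\theta$ on the unit sphere. Induction on $i$ shows that all four inputs $\bar u+\sigma a(\theta)+\sigma'b(\theta)$ produce $z=\bar z(\theta)$. Each term $d_j(t,u[j],z)$ then depends on at most one of $\sigma,\sigma'$, so its alternating sum vanishes. \qed

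\subsection{Perturbations That Cannot Be Resolved}

In this subsection, $\varphi$ is as in Lemma~\ref{lem:expand} and $\|\varphi(0)\|=1$. All estimates are uniform over such $\varphi$ for a given $B$.

\begin{lem}[Many interacting pairs]\label{lem:pairs}
For every sufficiently small $h>0$, there are a Euclidean space $V$ with $\dim V\ge ch^{-2}$ and linear maps $a,b$ from $V$ to smooth fields in $\calU$ with the following properties. Their ranges are supported in two sets at distance at least $ch$. For all unit $\theta\in V$ and all integers $-s-2\le k\le s$,
\[
\|a(\theta)\|_k+\|b(\theta)\|_k\le Ch^{-k},
\qquad
Q\bigl(a(\theta),b(\theta)\bigr)\ge ch^2 .
\]
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:pairs} (Many interacting pairs).}
\emph{One pair in the plane.} Let $E=\operatorname{diag}(1,-1)$. For real $\psi_a,\psi_b\in C_c^\infty(\R^2)$, put $\alpha=\nabla^\perp\partial_1^{s+1}\psi_a$ and $\beta=\nabla^\perp\partial_1^{s+1}\psi_b$. Then
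\begin{equation}\label{eq:planar}
q_0:=\int_0^\infty\!\!\int_{\R^2}e^{\nu t\Delta}\alpha\cdot E\,e^{\nu t\Delta}\beta\dd x\dd t
=\frac1{(2\pi)^2}\int_{\R^2}\frac{\xi_1^{2s+2}(\xi_2^2-\xi_1^2)}{2\nu|\xi|^2}\,\hat\psi_a\overline{\hat\psi_b}\dd\xi .
\end{equation}
The multiplier is not a polynomial, because its numerator does not vanish identically on $\xi_2=i\xi_1$. Its convolution kernel is therefore not supported at the origin. Hence $q_0\ne0$ for some $\psi_a,\psi_b$ with disjoint supports. After a dilation and a sign change, both supports lie in the unit disc and $q_0>0$.

\emph{Many pairs on the torus.} Let $x_1,\dots,x_M$ be a uniform grid with spacing between $4h$ and $8h$. Since $\Sigma_0(x_i)$ is symmetric and trace-free, some rotation $O_i$ satisfies $O_i^\top\Sigma_0(x_i)O_i=\lambda_iE$ with $\lambda_i\ge0$. Set
\[
a_i(x)=h^{-1}O_i\,\alpha\bigl(O_i^\top(x-x_i)/h\bigr),
\]
and define $b_i$ likewise from $\beta$. Put $a(\theta)=\sum_i\theta_ia_i$ and $b(\theta)=\sum_i\theta_ib_i$ for $\theta\in\R^M$. The supports have the required separation. The norm bounds for $k\ge0$ follow by scaling. Both fields are sums of derivatives of order $s+2$ of fields with $L^2$ norm $O(h^{s+2}|\theta|)$. This gives the bound for $k=-s-2$, and interpolation gives the rest.

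\emph{Diagonal entries.} We claim that, uniformly in $i$ as $h\to0$,
\begin{equation}\label{eq:diag}
Q(a_i,b_i)=h^2\bigl(q_0\lambda_i+o(1)\bigr).
\end{equation}
First replace $\Sigma_0$ by $\Sigma_0(x_i)$ in \eqref{eq:Q}. Young's convolution inequality gives
\[
\bigl\|(\Sigma_0-\Sigma_0(x_i))\,e^{\nu t\Delta}b_i\bigr\|\le C(h+\sqrt t\,).
\]
The times $t\le h^{3/2}$ thus contribute an error $O(h^{9/4})$. By the second estimate in \eqref{eq:heat}, later times contribute $O(h^{-3/2}h^4)$. With the frozen coefficient, Parseval's identity expresses the form as $h^2\lambda_i$ times a Riemann sum for the integral in \eqref{eq:planar}, on a rotated lattice of mesh $h$. The integrand is continuous and rapidly decreasing, so \eqref{eq:diag} follows.

\emph{Counting eigenvalues.} We have $\|\Sigma_0\|^2=\frac12\|\varphi(0)\|_1^2\ge\frac12$, and $\Sigma_0$ is bounded in $C^1$. Hence $\int_\Omega|\Sigma_0|\ge c$, and $h^2\sum_i\lambda_i\ge c$ for small $h$. By \eqref{eq:diag}, the quadratic form $\theta\mapsto Q(a(\theta),b(\theta))$ has trace at least $c$. It has $M\le Ch^{-2}$ eigenvalues, each at most $Ch^2$ by the bound on $Q$ in Lemma~\ref{lem:expand}. So at least $c'h^{-2}$ eigenvalues exceed $c'h^2$. Let $V$ be spanned by the corresponding eigenvectors. \qed

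\begin{prop}[Unresolved perturbations]\label{prop:seed}
Fix $R'<R$ and $B$. There are $c_1,c_2,c_3,C_1>0$ with the following property. Let $\|\bar u\|_s\le R'$, and let $\varphi$ be as above. Let $\Psi$ be a pooled operator with at most $N$ sensors, width $W$, and radius $r$. Suppose that $\delta>0$ satisfies one of the following conditions:
\begin{enumerate}
\item[(i)] $\delta\le c_1N^{-(s+1)/2}$;
\item[(ii)] $\delta\le c_1N^{-s/2}$, and the layout is a quasi-uniform set of $N$ sensors;
\item[(iii)] $\delta\le c_1W^{-(s+1)}$ and $r\le c_2\,\delta^{1/(2s+2)}$.
\end{enumerate}
Then there are at most four states $u_i\in\calK$, and signs $\sigma_i$ that sum to zero, such that $\sum_i\sigma_i\Psi_t(u_i)=0$ for all $t$ and
\[
\|\Phi_1u_i-\Phi_1\bar u\|\le C_1\delta,
\qquad
\Bigl|\Bigl\langle\sum_i\sigma_i\Phi_1u_i,\varphi(1)\Bigr\rangle\Bigr|\ge c_3\delta .
\]
\end{prop}

\paragraph{Proof of Proposition~\ref{prop:seed} (Unresolved perturbations).}
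In cases (i) and (ii), let $\delta_N$ be the stated power of $N$. It suffices to find $g\in\calU$ that vanishes at all sensors and satisfies
\begin{equation}\label{eq:fool}
\|g\|_s\le C,\qquad\|g\|_{-1}\le C\delta_N,\qquad|\langle g,\varphi(0)\rangle|\ge c\,\delta_N .
\end{equation}
Indeed, take $u_1=\bar u+(\delta/\delta_N)g$ and $u_2=\bar u$, with opposite signs. For small $c_1$ both lie in $\calK$, and they have the same readings. Lemma~\ref{lem:weak} gives the first estimate. Lemma~\ref{lem:expand} bounds the pairing below by $c\delta-C\delta^2$.

\emph{Case (i).} The function $\zeta=\operatorname{curl}\varphi(0)$ is bounded in $C^1$, and $\|\zeta\|\ge1$. So it has one sign and modulus at least $c$ on a disc of radius $c$. Pack $2N$ disjoint discs of radius $h=c'N^{-1/2}$ into this disc. At least $N$ of them contain no sensor; call their centers $x_1,\dots,x_N$. Fix a nonzero smooth bump $\chi\ge0$ supported in the open unit disc, and set
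\[
g=\nabla^\perp\Bigl(h^{s+1}\sum_i\chi\bigl((x-x_i)/h\bigr)\Bigr).
\]
Scaling and one integration by parts give \eqref{eq:fool}.

\emph{Case (ii).} Let $h=\eta N^{-1/2}$ with a small constant $\eta<1/(2\mu)$. Each component $U$ of the union of the discs $B(c_j,h)$ contains at most $\mu$ sensors. Otherwise, $\mu+1$ sensors would lie within $2\mu h<N^{-1/2}$ of one of them. In particular, $\operatorname{diam}U\le2\mu h$. Take the bump $\chi$ equal to one near the origin, and put
\[
\chi_U=1-\prod_{c_j\in U}\Bigl(1-\chi\bigl((x-c_j)/h\bigr)\Bigr).
\]
Write $\varphi(0)=\nabla^\perp\psi$, choose $x_U\in U$, and set $g_1=\nabla^\perp\sum_U\chi_U\,(\psi-\psi(x_U))$. Then $g_1=\varphi(0)$ near every sensor. Moreover, $|\nabla^kg_1|\le Ch^{-k}$ for $0\le k\le s$, and $g_1$ is supported on a set of area at most $\pi\eta^2$. Fix $\eta$ so that $\|g_1\|\le1/2$. Then $g=h^s(\varphi(0)-g_1)$ satisfies \eqref{eq:fool}.

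\emph{Case (iii).} Apply Lemma~\ref{lem:pairs} with $h=\delta^{1/(2s+2)}$. For small $c_1$ and $c_2$, we have $\dim V>2W$, and the two supports are more than $2r$ apart. Multiply $a$ and $b$ by $\eta h^s$, with a constant $\eta$ so small that $\|a(\theta)\|_s+\|b(\theta)\|_s\le R-R'$ on the unit sphere. Take $\theta$ from Lemma~\ref{lem:rect}. Use the four states $\bar u+\sigma a(\theta)+\sigma'b(\theta)$ with signs $\sigma\sigma'$.

Each perturbation has $H^{-s-2}$ norm $O(h^{2s+2})$, so Lemma~\ref{lem:weak} gives the first estimate. In the alternating sum of the expansions from Lemma~\ref{lem:expand}, the linear terms and the diagonal quadratic terms cancel. What remains is
\[
8\,Q\bigl(a(\theta),b(\theta)\bigr)+O\bigl(h^{s+1}h^{s+2}\bigr)\ge c\,h^{2s+2}-Ch^{2s+3}.
\]
This is at least $c_3\delta$ once $c_1$ is small. \qed

\subsection{Rates at a Fixed Horizon}

\begin{lem}[A graded layout]\label{lem:layout}
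Let $s\ge3$. For every $J\ge1$ there is a set of at most $C4^J$ sensors such that every $w\in\calU\cap H^s$ vanishing at them satisfies $\|w\|_{-1}\le C2^{-(s+1)J}\|w\|_s$.
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:layout} (A graded layout).}
For $1\le l\le J$, let $\Gamma_l$ be the union of the edges of the dyadic squares of side $2\pi2^{-l}$. Divide each edge into $n_l=\lceil2^{5(J-l)/3}\rceil$ segments of length $\eta_l=2\pi2^{-l}/n_l$, and place $s$ equally spaced sensors on each segment. Also place an $s\times s$ uniform grid in each square of level $J$. The number of sensors is at most
\[
C4^J+C\sum_l4^ln_l\le C4^J\Bigl(1+\sum_l2^{-(J-l)/3}\Bigr)\le C4^J .
\]

Erect a square $S$ on one of the segments. By the Bramble--Hilbert lemma, $w$ is within $C\eta_l^{s-1}|w|_{H^s(S)}$ of a polynomial of degree below $s$, uniformly on $S$. On the segment, this polynomial is a univariate polynomial that obeys the same bound at $s$ equally spaced points. Hence $|w|\le C\eta_l^{s-1}|w|_{H^s(S)}$ on the whole segment. The squares of a given level have bounded overlap, so
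\[
\int_{\Gamma_l}|w|^2\le C\eta_l^{2s-1}\|w\|_s^2 .
\]

Write $w=\nabla^\perp\psi$ with $\psi$ periodic. Let $\psi_l$ equal, on each square of level $l$, the value of $\psi$ at its lower left corner; thus $\psi_0$ is constant. On such a square, $\psi_l-\psi_{l-1}$ is an integral of $\nabla\psi$ along at most two adjacent edges of $\Gamma_l$. By Cauchy--Schwarz,
\[
\|\psi_l-\psi_{l-1}\|^2\le C8^{-l}\eta_l^{2s-1}\|w\|_s^2
\le C\,2^{-(2s+2)J}\,2^{(3-\frac23(2s-1))(J-l)}\|w\|_s^2 .
\]
For $s\ge3$ we have $3-\frac23(2s-1)\le-\frac13$, so these norms sum to at most $C2^{-(s+1)J}\|w\|_s$.

On a square $S$ of level $J$, the same polynomial argument with the $s\times s$ grid gives $|w|\le C2^{-(s-1)J}|w|_{H^s(S)}$. Hence $\|\psi-\psi_J\|\le C2^{-(s+1)J}\|w\|_s$. Finally, $\|w\|_{-1}\le\|\psi-\psi_0\|$. \qed

\paragraph{Proof of Theorem~\ref{thm:rate} and Theorem~\ref{thm:radius}(a).}
\emph{Lower bounds.} Take $\bar u=0$, whose trajectory is smooth. Since $D\Phi_1(0)\ne0$ by (F2), some smooth terminal value $\varphi(1)$ gives $\|\varphi(0)\|=1$. For the states of Proposition~\ref{prop:seed}, the identity $\sum_i\sigma_i\Psi_t(u_i)=0$ implies
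\begin{equation}\label{eq:quarter}
\max_i\|\Psi_t(u_i)-\Phi_tu_i\|\ge\frac14\Bigl\|\sum_i\sigma_i\Phi_tu_i\Bigr\| .
\end{equation}
At $t=1$, the right side is at least $c\delta$. Take the largest permitted $\delta$ in each of the three cases. In case (iii), the condition on the radius becomes $r\le c_0W^{-1/2}$.

\emph{Upper bounds.} Let $Iu$ be the element of $\calU\cap H^s$ of least $H^s$ norm that has the same readings as $u$. The map $I$ is an orthogonal projection in $H^s$ and is linear in the readings. So $Iu$ and $u-Iu$ lie in $\calK$, and $u-Iu$ vanishes at the sensors.

A function $w\in H^s$ that vanishes on a set of fill distance $h$ satisfies $\|w\|_{L^2}\le Ch^s\|w\|_{H^s}$ \citep{narcowich2005}. Thus $\|u-Iu\|\le CN^{-s/2}$ for quasi-uniform layouts. For the largest layout of Lemma~\ref{lem:layout} with at most $N$ points, $\|u-Iu\|_{-1}\le CN^{-(s+1)/2}$. Bounded values of $N$ are absorbed into the constant.

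Let $z$ consist of the coordinates of $Iu$ along the first $W$ real eigenfunctions of $-\Delta$ on $\calU$. These are linear in the readings, and hence are pooled sums of pointwise features. The corresponding truncation $v$ lies in $\calK$, and $\|Iu-v\|_{-s-2}\le CW^{-(s+1)}$. Output $\Phi_tv$ and apply Lemma~\ref{lem:weak}. \qed

\paragraph{Proof of Theorem~\ref{thm:setconv} (Optimality of SetConv).}
We may assume that $G$ is large. Let $u_k$ be the Fourier coefficients of $u$, and let
\[
\tilde u_k=\frac1N\sum_ju(c_j)e^{-ik\cdot c_j}=\sum_{m\in\Z^2}u_{k+nm}.
\]
These numbers are uniformly bounded. For $|k|_\infty\le G/4\le n/4$, Cauchy--Schwarz gives $|\tilde u_k-u_k|\le Cn^{-s}$.

The kernel $\kappa_\ell(x,y)$ differs by $O(e^{-\pi^2/(2\ell^2)})$ from its periodized version $\frac{\ell^2}{2\pi}\sum_ke^{-\ell^2|k|^2/2}e^{ik\cdot(x-y)}$. Since $n\ge G$, the denominator of $\hat u_{\ctx}$ equals $\frac{N\ell^2}{2\pi}\bigl(1+O(e^{-\ell^2G^2/2})\bigr)$. Therefore
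\[
\hat u_{\ctx}(x)=\sum_ke^{-\ell^2|k|^2/2}\,\tilde u_k\,e^{ik\cdot x}+O\bigl(e^{-\ell^2G^2/2}\bigr).
\]
For $0<|k|_\infty\le G/4$, let $y_k$ be the $k$th discrete Fourier coefficient of $\hat u_{\ctx}$ on the $G\times G$ grid, multiplied by $e^{\ell^2|k|^2/2}$. We have $|k|^2\le G^2/8$ and $|k+Gm|^2-|k|^2\ge G^2|m|^2/2$. Consequently,
\[
|y_k-\tilde u_k|\le Ce^{-\ell^2G^2/4}=CG^{-2s-2}.
\]
The omitted modes of $u$ have $H^{-s-2}$ norm $O(G^{-2s-2})$. Hence $\sum_ky_ke^{ik\cdot x}$ is within $C(n^{-s}+G^{-2s-2})$ of $u$ in $H^{-s-2}$. So is its nearest point $v$ in the compact convex set $\calK$, for that norm. Output $\Phi_tv$ and apply Lemma~\ref{lem:weak}. Every step is continuous and independent of $n$. \qed

\subsection{The Horizon and the Critical Radius}

\paragraph{Proof of Theorem~\ref{thm:horizon} (Sharp horizon).}
Let $\delta_*$ be the rate in Theorem~\ref{thm:rate} for the class of layouts considered. We must show that $T^*=(1+o(1))\Lambda^{-1}\log(1/\delta_*)$.

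\emph{Achievability.} Fix $\eta>0$. Choose $t_0$ with $\|D\Phi_{t_0}\|<e^{(\Lambda+\eta)t_0}$ on $\calA$, and hence on a neighborhood of $\calA$. All trajectories from $\calK$ remain in this neighborhood after a fixed time. So
\begin{equation}\label{eq:growth}
\|D\Phi_t(x)\|\le C_\eta e^{(\Lambda+\eta)t}
\end{equation}
for every $x$ in the forward orbit of $\calK$, which contains $\calA$. In Lemma~\ref{lem:weak} we may therefore take $C_T\le C_\eta e^{(\Lambda+\eta)T}$. The operators in the proof of Theorem~\ref{thm:rate} then have error at most $C_\eta e^{(\Lambda+\eta)T}\delta_*$. This gives the lower bound on $T^*$.

\emph{Choice of an orbit segment.} Let $n_0$ be a large integer. By submultiplicativity, some orbit in $\calA$ has $\|A_{0,n_0}\|\ge e^{\Lambda n_0}$, where $A_{i,j}$ is the derivative of the flow from time $i$ to time $j$ along the orbit. Put $\kappa=3\Lambda/4$, and choose integers $0\le i\le j\le n_0$ that maximize $e^{-\kappa(j-i)}\|A_{i,j}\|$. Write $n=j-i$ and $\Gamma=\|A_{i,j}\|$.

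The maximum is at least $e^{\Lambda n_0/4}$. By \eqref{eq:growth}, it is at most $C_\eta e^{(\Lambda/4+\eta)n}$ for every $\eta>0$. Hence $n=(1-o(1))n_0$ and $\Gamma\ge e^{(\Lambda-o(1))n_0}$. Shift time so that $i=0$, and call the starting point $\bar u\in\calA$. Maximality gives
\begin{equation}\label{eq:pliss}
\|A_{k,l}\|\le\Gamma e^{-\kappa(n-l+k)}\qquad(0\le k\le l\le n).
\end{equation}

Choose a unit vector $\omega$ with $\|A_{0,n}^*\omega\|=\Gamma$. Let $\varphi$ solve \eqref{eq:adjoint} with $\varphi(n)=\omega/\Gamma$. Then $\|\varphi(0)\|=1$, and $\|\varphi(2)\|\le1$ by \eqref{eq:pliss}. By (F3), the smoothing argument based on \eqref{eq:energy} now applies to every order. Together with \eqref{eq:adjoint}, it bounds $\varphi$ in $C^1([0,1];C^{s+1})$ by a constant $B$ independent of $n_0$.

\emph{Amplification.} Put $\delta=\epsilon_1/\Gamma$, where $\epsilon_1\in(0,1)$ is a small constant fixed below. Given $\eta>0$, take $n_0=\lceil(1+\eta)\Lambda^{-1}\log(1/\delta_*)\rceil$. Then $\delta/\delta_*\to0$, so one of the conditions of Proposition~\ref{prop:seed} eventually holds, with $r=0$. Take the states $u_i$ that it provides for a given $\Psi$.

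For any one of them, put $y_k=\Phi_ku_i-\Phi_k\bar u$. By (F2),
\[
y_l=A_{1,l}\,y_1+\sum_{k=1}^{l-1}A_{k+1,l}\,R_k,
\qquad\|R_k\|\le C\|y_k\|^2 .
\]
By \eqref{eq:pliss}, the first term has norm at most $C_1\epsilon_1e^{-\kappa(n-l)}$. Suppose that $\|y_k\|\le2C_1\epsilon_1e^{-\kappa(n-k)}$ for $1\le k<l$. Using \eqref{eq:growth} with the fixed value $\Lambda/4$ in place of $\eta$, we bound the sum by
\[
C\epsilon_1^2\sum_{k<l}e^{\frac54\Lambda(l-k)}e^{-\frac32\Lambda(n-k)}\le C\epsilon_1^2\,e^{-\frac32\Lambda(n-l)} .
\]
For small $\epsilon_1$ this closes the induction, and gives $\|y_n-A_{1,n}y_1\|\le C\epsilon_1^2$. Since $\langle A_{1,n}y_1,\omega\rangle=\Gamma\langle y_1,\varphi(1)\rangle$ and the signs sum to zero,
\[
\Bigl\|\sum_i\sigma_i\Phi_nu_i\Bigr\|\ge c_3\epsilon_1-C\epsilon_1^2\ge\tfrac12c_3\epsilon_1 ,
\]
after decreasing $\epsilon_1$ if necessary. The choice of $\epsilon_1$ does not depend on $\eta$ or $n_0$. By \eqref{eq:quarter}, every $\Psi$ has error at least $\epsilon_0:=c_3\epsilon_1/8$ at time $n\le n_0$. Thus $T^*\le n_0$ for $\epsilon<\epsilon_0$, and $\eta$ was arbitrary. \qed

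\paragraph{Proof of Theorem~\ref{thm:radius}(b) (Critical radius).}
We compute the solution for a short time using local operations and few pooled numbers. After that time it is smooth enough to be stored in low Fourier modes. We may assume that $W$ is large. Fix an integer $q\ge3p$ and $\eta\in(0,1/4)$ with $(1-2\eta)/(2+2\eta)>\beta$. Put
\[
K=W^{1/(2+2\eta)},\qquad\tau=K^{-2+2\eta},\qquad\rho=K^{-1+2\eta}.
\]
On each grid cell, interpolate an adjacent $s\times s$ block of readings by a tensor-product polynomial. The resulting field $\tilde u$ satisfies $\|\tilde u\|_{L^\infty}\le C$ and $\|\tilde u-u\|\le CN^{-s/2}$.

The solution $U(t)=\Phi_tu$ obeys
\begin{equation}\label{eq:mild}
U(t)=H_t*u+\int_0^tH_{t'}*f\dd t'-\int_0^tO_{t-t'}*(U\otimes U)(t')\dd t' .
\end{equation}
Here $H_t$ is the heat kernel, and $O_t$ is the Oseen kernel of $e^{\nu t\Delta}\PP\nabla\cdot$, which satisfies $\|O_t\|_{L^1}\le Ct^{-1/2}$.

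\emph{Splitting in space.} Split $O=O^{\mathrm{lo}}+O^{\mathrm{hi}}$ with a smooth frequency cutoff between $K$ and $2K$. Both parts satisfy the same $L^1$ bound. The multiplier of $O^{\mathrm{hi}}_t$ is supported in $|\xi|\ge K$, and its derivatives of order $j$ are $O(|\xi|^{1-j})$ uniformly in $t$. Integration by parts bounds the mass of $O_t^{\mathrm{hi}}$ outside radius $\rho$ by $C_jK(K\rho)^{2-j}$ for every $j\ge4$. For $t\le\tau$, the mass of $H_t$ there is at most $Ce^{-c\rho^2/\tau}$. Both quantities are $O(K^{-q})$.

\emph{Compression in time.} Partition $[0,\tau]$ into $[0,K^{-2q}]$ and $O(K^\eta\log K)$ intervals whose endpoints have ratio at most $1+K^{-\eta}$. Let $\Pi$ be the $L^2$ projection in time onto piecewise polynomials of degree below $\lceil q/\eta\rceil$. It is bounded, uniformly in $K$, on $L^\infty(0,\tau;L^2)$ and on $L^\infty([0,\tau]\times\Omega)$. By (F4) and the embedding $H^1\subset L^4$, we have $\|\partial_t^j(U\otimes U)\|\le C_jt^{-j}$. So $(1-\Pi)(U\otimes U)$ has $L^2$ norm $O(K^{-q})$ outside the first interval, and $O(1)$ on it.

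\emph{Iteration.} Define $\mathcal Tv$ by the right side of \eqref{eq:mild} with $v$ in place of $U$ and three changes:
\begin{itemize}
\item replace $H_t*u$ by the convolution of $\tilde u$ with $H_t$ truncated to radius $\rho$;
\item truncate $O^{\mathrm{hi}}$ to radius $\rho$;
\item let $O^{\mathrm{lo}}$ act on $\Pi(v\otimes v)$.
\end{itemize}
For large $K$, the map $\mathcal T$ preserves a fixed ball of $L^\infty([0,\tau]\times\Omega)$ that contains $U$ and $0$. On this ball it contracts the norm of $L^\infty(0,\tau;L^2)$ by a factor $C\sqrt\tau\le K^{-1/2}$. The estimates above give $\|\mathcal TU-U\|\le C(N^{-s/2}+K^{-q})$ in that norm. The same bound therefore holds for $v-U$, where $v=\mathcal T^{2q}0$.

\emph{Counting.} In each application of $\mathcal T$, the low-frequency term uses $O(K^{2+\eta}\log K)$ space-time moments of the tensor square of the previous iterate. Each moment is a sum of integrals over grid cells. By induction, each such integral is a polynomial in the earlier moments and in the readings within distance $C(\rho+N^{-1/2})$. Finally, pool the Fourier coefficients of $v(\tau)$ with $|k|\le K$. For large $W$, the total width is at most $W$ and the radius is at most $W^{-\beta}$.

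By (F4), the modes of $U(\tau)$ above $K$ have norm $O((K\sqrt\tau)^{-j})$ for every $j$, and hence $O(K^{-q})$. The last pooled numbers thus determine $U(\tau)$ to within $C(N^{-s/2}+K^{-q})$. Project this approximation in $L^2$ onto an $H^s$ ball of $\calU$ that contains all trajectories from $\calK$, and apply $\Phi_{t-\tau}$. The result follows from (F2) and $K^{-q}\le W^{-p}$. \qed

\end{document}
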